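# Continuous Non-monotone Up-concave Maximization with Down-closed Convex Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function is *up-concave* if it is concave along every non-negative direction. For multilinear functions this is the same as submodularity, and in several standard settings it yields the same optimal approximation ratio as DR-submodularity. We show that the two classes separate for non-negative non-monotone objectives under a down-closed convex constraint, and we determine the optimal ratio of the up-concave class to within $0.0063$. Our main result is that every ratio above $\frac{31}{36}e^{-5/6}\approx0.3742$ requires exponentially many queries, even for smooth objectives and one cardinality constraint. The previous upper bound was $0.4705$, and DR-submodular objectives admit $0.4641$. So the ratio $1/e$ of measured continuous greedy is nearly optimal for up-concave functions, and the ratio $0.385$, which Chen et al. (2023) carried from multilinear to DR-submodular functions, cannot be carried further. We then show that $1/e$ is nevertheless not the threshold, by giving a $0.368$-approximation that uses no submodularity.

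## 1 Introduction

A set function $f$ is submodular if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$. The best algorithms for maximizing it under constraints optimize its multilinear extension and then round (Calinescu et al., 2011). For non-monotone functions and down-closed polytopes, this approach gave the ratios $0.309$ (Chekuri et al., 2014), $1/e$ (Feldman et al., 2011), $0.372$ (Ene and Nguyen, 2016) and $0.385$ (Buchbinder and Feldman, 2019).

These guarantees were later extended to continuous DR-submodular functions: $1/e$ by Bian et al. (2017), and $0.309$ and $0.385$ by Chen et al. (2023). The ratio for that class then rose to $0.401$ (Buchbinder and Feldman, 2024), $4/9$ (Aggarwal and Lu, 2026) and $2\sqrt3-3\approx0.4641$ (Aggarwal and Du, 2026). The upper bound fell from $0.478$ (Oveis Gharan and Vondrák, 2011) to $8/17$ (Feldman and Kuhnle, 2026) and to about $0.47044$ (Aggarwal and Lu, 2026). Chen et al. (2026) characterized the exact threshold $\chi$, which lies between $2\sqrt3-3$ and this last bound.

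Submodularity has a second continuous form. A multilinear function is submodular exactly when it is up-concave, a term used by Wilder (2018). Many analyses need only this weaker property. Examples are the ratio $1-1/e$ for monotone objectives and the ratio $1/4$ for non-monotone objectives over general convex sets containing the origin (see Pedramfar and Aggarwal, 2024). Both are optimal already for DR-submodular functions, the second by Mualem and Feldman (2023). The proof of $1/e$ for down-closed sets also needs only up-concavity.

The larger ratios are proved differently. Chen et al. (2023) removed the Lovász extension from the proof of $0.385$. Most of their argument is concavity along non-negative directions, but their Lemmas 14 and 16 still use the submodular inequality. This leaves two questions.

- Can this last use of submodularity be removed, so that $0.385$, or even $\chi$, holds for all up-concave functions?
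- If not, is $1/e$ the best ratio that up-concavity can give?

We study these questions for the problem
$$\max_{\mathbf x\in\mathcal P}F(\mathbf x),\tag{1}$$
where $\mathcal P\subseteq[0,1]^n$ is compact, convex, down-closed and solvable, and $F:[0,1]^n\to\mathbb R_{\ge0}$ is continuously differentiable and up-concave.

**Contribution.** Both answers are negative. For the first question, we prove that no algorithm with subexponentially many queries has a ratio above
$$\gamma=\tfrac{31}{36}\,e^{-5/6}=0.37423\ldots$$
(Theorem 9). The algorithm may be randomized and may query all derivatives anywhere in the cube. Thus, of the improvement from $1/e$ to $\chi$, at most $0.0064$ survives without submodularity.

The hiding argument follows the symmetry-gap method of Vondrák (2013), with hidden sets of unequal density as in Chen et al. (2026). The new ingredient is the objective, a minimum of a continuum of explicit up-concave functions of four variables.

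For the second question, we give an algorithm with ratio $\rho=0.36802\ldots$, whereas $1/e=0.36787\ldots$ (Theorem 13). The gain is small, and its purpose is to show that the threshold is not $1/e$. We do not determine the exact threshold within $[\rho,\gamma]$.

*Table 1: Non-monotone maximization over down-closed convex sets. Guarantees hold up to an arbitrarily small error.*

| Reference | Setting | Guarantee | Upper bound |
|---|---|---|---|
| Chen et al. (2023) | DR-submodular | $0.385$ | |
| Aggarwal and Du (2026) | DR-submodular | $0.4641$ | |
| Chen et al. (2026) | DR-submodular | $\chi$ | $\chi$ |
| Proofs of Feldman et al. (2011), Bian et al. (2017) | up-concave | $1/e$ | |
| Inherited from the DR-submodular case | up-concave | | $\chi<0.4705$ |
| **This work** | **up-concave** | $\mathbf{0.3680}$ | $\mathbf{0.3743}$ |

**Applications.** Several common operations keep up-concavity but can destroy DR-submodularity.

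- *Robust optimization:* the minimum of DR-submodular functions over a set of scenarios is up-concave.
- *Risk-averse optimization:* so is the conditional value at risk of a random DR-submodular function (Wilder, 2018).
- *Composite objectives:* so is the sum of a DR-submodular function and a concave function (Mitra et al., 2021).

Our upper bound applies to any method that treats such an objective only as an up-concave black box.

**Organization.** Section 2 collects definitions and elementary lemmas. Section 3 constructs the hard example and proves the upper bound. Section 4 presents the algorithm, and Section 5 concludes.

## 2 Preliminary

Vector inequalities, exponentials and the product $\odot$ are coordinate-wise. We write $t_+=\max\{t,0\}$ and $\mathbf x(S)=\sum_{i\in S}x_i$, and $\mathbf x^*$ denotes an optimal solution of (1). The set $\mathcal P$ is *down-closed* if $\mathbf 0\le\mathbf x\le\mathbf y\in\mathcal P$ implies $\mathbf x\in\mathcal P$. It is *solvable* if linear functions can be maximized over it.

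**Definition 1.** A function $F$ on $[0,1]^n$ is *up-concave* if it is concave on every segment whose endpoints satisfy $\mathbf x\le\mathbf y$. A differentiable $F$ is *DR-submodular* if $\mathbf x\le\mathbf y$ implies $\nabla F(\mathbf x)\ge\nabla F(\mathbf y)$.

DR-submodular functions are up-concave. For multilinear functions the converse holds, because the second derivative along $\mathbf e_i+\mathbf e_j$ equals $2\partial_{ij}F$. Minima and averages of up-concave functions are up-concave.

For a fixed $\mathbf o\in[0,1]^n$ and for $\mathbf u,\mathbf v\in[0,1]^n$, we write
$$[\mathbf u,\mathbf v]=\mathbf u\odot\mathbf o+\mathbf v\odot(\mathbf 1-\mathbf o).$$
This point is affine and non-decreasing in $(\mathbf u,\mathbf v)$. The next bound is a variant of Lemma 4 in Chen et al. (2023).

**Lemma 2.** *If $F$ is non-negative and up-concave, then*
$$F([\mathbf u,\mathbf v])\ge\big(\min_iu_i\big)\big(1-\max_iv_i\big)F(\mathbf o).$$

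*Proof.* Let $p=\min_iu_i$ and $q=\max_iv_i$. Write $\mathbf u=p\mathbf 1+(1-p)\mathbf u'$ and $\mathbf v=q\mathbf v'$ with $\mathbf u',\mathbf v'\in[0,1]^n$. Then
$$[\mathbf u,\mathbf 0]=p\,\mathbf o+(1-p)[\mathbf u',\mathbf 0],\qquad[\mathbf u,\mathbf v]=(1-q)[\mathbf u,\mathbf 0]+q[\mathbf u,\mathbf v'].$$
Each right-hand side combines two comparable points. Apply concavity to both and drop the non-negative second terms. ∎

We will verify up-concavity with two facts about functions of one variable.

**Lemma 3.**

1. *Let $f\ge0$ be affine on an interval. Let $g$ be the minimum of affine functions $g_i$ with $f'g_i'\le0$. Then $fg$ is concave.*
2. *Let $\varphi$ have one-sided derivatives at $t_0$. Suppose that $\varphi\le\psi$ with equality at $t_0$, where $\psi$ is differentiable at $t_0$. Then $\varphi'_-(t_0)\ge\varphi'_+(t_0)$.*

*Proof.* In part 1, $fg=\min_ifg_i$ and $(fg_i)''=2f'g_i'\le0$. In part 2, difference quotients give $\varphi'_-(t_0)\ge\psi'(t_0)\ge\varphi'_+(t_0)$. ∎

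Recall also that a continuous function which is concave on each side of $t_0$ and satisfies $\varphi'_-(t_0)\ge\varphi'_+(t_0)$ is concave.

## 3 Negative Result for Up-concave Functions

The hard instance has two blocks of coordinates. A small hidden part $A$ of the first block should be set to $1$. The second block should be set to $1$ except on a small hidden part $C$. Up to small shifts, the objective depends on four numbers:

- $a$, the average over $A$;
- $b$, the mass on the rest of the first block, divided by $|A|$;
- $r$, the average over the second block;
- $s$, one minus the average over $C$.

The hidden solution has $(a,b,r,s)\approx(1,0,1,1)$. A feasible point chosen without knowledge of $A$ and $C$ has $a\approx0$, $s\approx1-r$, and $b$ at most about $1$. At such points we want the objective to be small and to depend only on the public quantities $a+b$ and $r$.

### 3.1 An Example in Four Variables

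Let $\Omega=[-1,1]\times[0,\infty)\times[0,1]^2$, with coordinates $(a,b,r,s)$. Negative values of $a$ leave room for the shifts. A segment in $\Omega$ is *admissible* if $a,b,r$ are non-decreasing along it and $s$ is non-increasing.

**Definition 4.** For $\tau\in[0,3]$, let
$$\kappa_\tau=\tfrac56-\tau,\qquad\lambda_\tau=\tfrac16e^{-\tau},\qquad H_\tau(b)=\lambda_\tau(5+b-\tau)-\kappa_\tau .$$
On $\Omega$, define
$$G_\tau=H_\tau(b)+r\min\{s,\kappa_\tau\}+\begin{cases}\min\{a,r\}\,(s-\kappa_\tau)_+-aH_\tau(b),&a\ge0,\\ a\max\{\lambda_\tau,\ s-\kappa_\tau-H_\tau(b)\},&a\le0,\end{cases}$$
$$G_*=b(1-r)+\begin{cases}as,&a\ge0,\\ a\max\{s,\ 1-r\},&a\le0,\end{cases}$$
$$G=\min\Big\{G_*,\ \min_{\tau\in[0,3]}G_\tau\Big\}.$$

For $a\ge0$, the function $G_*$ is the usual directed cut from a sparse block to a dense block; compare Theorem 3.4 of Aggarwal and Du (2026). It is easy to maximize on its own, since $b=1$ and $r=0$ give the value $1$. The functions $G_\tau$ remove these easy solutions and keep the hidden one. We first record two numerical facts.

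**Lemma 5.** *For $\tau\in[0,3]$, $b\ge0$ and $t>0$,*
$$H_\tau(b)\ge\ln(1+b/6)\ge0,\qquad H_\tau(b)+\kappa_\tau>0,\tag{2}$$
$$\ln(1+t/6)>e^{-t}\,(t-1+e^{-t}).\tag{3}$$

*Proof.* The last inequality in (2) is immediate from the definition. For the first, write
$$H_\tau(b)=\Big[(1+\tfrac b6)e^{-\tau}-1+\tau\Big]+\tfrac16\Big[1-(1+\tau)e^{-\tau}\Big].$$
By $e^v\ge1+v$, the first bracket is at least $\ln(1+b/6)$ and the second is non-negative.

For (3), we use
$$\ln(1+t/6)\ge\frac{2t}{12+t},\qquad t-1+e^{-t}\le\frac{3t^2}{6+2t}.$$
The first is the standard bound $\ln(1+v)\ge 2v/(2+v)$ for $v\ge0$. The second says that $6-4t+t^2-(6+2t)e^{-t}\ge0$. This function and its derivative vanish at $0$, and its second derivative is $2-2(1+t)e^{-t}\ge0$.

It remains to show $(12+4t)e^t>36t+3t^2$. Expanding $e^t$ and using $t^3\ge3t-2$, the difference is at least
$$12-20t+7t^2+4t^3\ \ge\ 4-8t+7t^2\ >\ 0.\qquad∎$$

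**Lemma 6.** *The function $G$ is concave on every admissible segment and Lipschitz on bounded sets. Moreover, $G\ge\min\{a,0\}$ and $G(1,0,1,1)=1$.*

*Proof.* It suffices to prove each claim for $G_*$ and for every $G_\tau$. The Lipschitz bounds are clearly uniform in $\tau$. We drop the index $\tau$ from $\kappa,\lambda,H$.

*Concavity.* Fix an admissible segment. Write $G_\tau=W+\Xi$, where $W=H(b)+r\min\{s,\kappa\}$, and let $\Gamma=\max\{\lambda,s-\kappa-H(b)\}$. By Lemma 3(1), $W$ is concave on the whole segment.

Where $a\le0$, the term $\Xi=(-a)(-\Gamma)$ is concave by Lemma 3(1). Indeed, $-a$ is non-negative and non-increasing, and $-\Gamma$ is a minimum of non-decreasing affine functions.

Where $a\ge0$, we have
$$G_\tau=(1-a)H(b)+Q,\qquad Q=rs-(r-a)_+(s-\kappa)_+ .\tag{4}$$
The first term is concave by Lemma 3(1). By the same lemma, $Q$ is concave where $s\ge\kappa$, since there $Q=\kappa r+(s-\kappa)\min\{a,r\}$. It is also concave where $s\le\kappa$, since there $Q=rs$. At the junction, $rs$ touches $Q$ from above, so Lemma 3(2) joins the two parts.

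It remains to pass through $a=0$. For $a\ge0$, the bound $H\ge0$ gives
$$\Xi\le a\big((s-\kappa)_+-H(b)\big)\le a\Gamma .$$
Hence $\Xi\le a\Gamma$ on the whole segment, with equality where $a=0$. At that point $a\Gamma$ is differentiable, because $\Gamma$ is continuous. By Lemma 3(2) and the concavity of $W$, the left derivative of $G_\tau$ there is at least its right derivative. So $G_\tau$ is concave.

The function $G_*$ is concave on each side of $a=0$ by Lemma 3(1). The same junction argument applies, with $W=b(1-r)$ and $\Gamma=\max\{s,1-r\}$.

*Lower bound.* Let $a\ge0$. Then $G_*\ge0$. If $\kappa\ge0$, both terms in (4) are non-negative. If $\kappa<0$, then $Q\ge\kappa(r-a)_+\ge\kappa(1-a)$, so $G_\tau\ge(1-a)(H(b)+\kappa)\ge0$ by (2). For $a<0$, each function equals its value at $a=0$ plus $a\Gamma$, and $\Gamma\le1$ by (2).

Finally, (4) gives $G_\tau(1,0,1,1)=1$, and $G_*(1,0,1,1)=1$. ∎

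The example is far from submodular. We have $G(1,0,0,1)=G(0,0,1,1)=0$. So the two blocks of the hidden solution are each worth $0$, although together they are worth $1$. Submodularity forbids this, and the proof of $0.385$ relies on that fact when it splits $\mathbf x^*$ into two parts.

### 3.2 Hiding the Optimal Solution

For $B\ge0$ and $r\in[0,1]$, define
$$\ell_\tau(B,r)=H_\tau(B)+\kappa_\tau r,\qquad g(B,r)=\min\Big\{B(1-r),\ \min_{\tau\in[0,3]}\ell_\tau(B,r)\Big\}.$$
The function $g$ is continuous, and it is non-negative by (2). Choosing $\tau=5/6$, for which $\kappa_\tau=0$, gives
$$g(B,r)\le\gamma+\tfrac16e^{-5/6}(B-1).\tag{5}$$
We will show that $G=g(a+b,r)$ at the points an algorithm can reach. The first step is that $G_\tau$ does not attain the minimum at such points when $s\le\kappa_\tau$.

**Lemma 7.** *If $B>0$, $r\in[0,1]$, $\tau\in[0,3]$ and $1-r\le\kappa_\tau$, then*
$$H_\tau(B)+r(1-r)>g(B,r).$$

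*Proof.* Let $\sigma=1-r$ and $U(B)=H_\tau(B)+r\sigma$. The function $U$ is affine with slope $\lambda_\tau$, and $U(0)\ge0$. Since $\kappa_\tau\ge0$, we have $\tau\le5/6$, and hence $\lambda_\tau>0.07>e^{-3}$.

If $\sigma\le e^{-3}$, then $U(B)\ge\lambda_\tau B>\sigma B\ge g(B,r)$.

Otherwise, write $\sigma=e^{-t}$ with $t<3$. Since $\sigma\le\kappa_\tau<e^{-\tau}$, we have $t>\tau\ge0$. Lemma 5 gives
$$U(t)>\sigma(t-r)+r\sigma=t\sigma .$$
For $0<B\le t$, interpolating between $0$ and $t$ yields $U(B)>B\sigma\ge g(B,r)$. For $B\ge t$, we have
$$U(B)>t\sigma+\lambda_t(B-t)=\ell_t(B,r)\ge g(B,r),$$
where the first inequality uses $\lambda_\tau\ge\lambda_t$, and the equality follows from $\lambda_t=\sigma/6$. ∎

**Lemma 8.** *For every $\varepsilon\in(0,1/4]$ there are $0<\eta\le h\le\varepsilon$ such that $G(a,b,r,s)=g(a+b,r)$ at every point of $\Omega$ with*
$$-\eta\le a\le0,\qquad\varepsilon/2\le a+b\le1/\varepsilon,\qquad h\le1-r-s\le3h.\tag{6}$$

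*Proof.* Let $(\tau,B,r,s)$ range over the compact set $[0,3]\times[\varepsilon/2,1/\varepsilon]\times[0,1]^2$.

On the closed subset where $s\le\kappa_\tau$, Lemma 7 shows that $H_\tau(B)+rs-g(B,r)$ is positive whenever $s=1-r$. By compactness, there are $h\in(0,\varepsilon]$ and $c_1>0$ such that
$$s\le\kappa_\tau\ \text{ and }\ |1-r-s|\le3h\quad\Longrightarrow\quad H_\tau(B)+rs\ge g(B,r)+c_1.\tag{7}$$

Next, differentiation gives
$$Z_\tau:=\frac{\partial\ell_\tau(B,r)}{\partial\tau}=1-r-\kappa_\tau-\lambda_\tau-H_\tau(B).$$
In particular, $Z_0=-r-B/6<0$. So if $Z_\tau\ge h$, then $\tau>0$, and a slightly smaller $\tau$ gives a smaller value of $\ell_\tau$. By compactness, there is $c_2>0$ such that
$$Z_\tau\ge h\quad\Longrightarrow\quad\ell_\tau(B,r)\ge g(B,r)+c_2.\tag{8}$$

Set $\eta=\min\{h,c_1,c_2\}$. Take a point satisfying (6), and let $B=a+b$. Since $a\le0$ and $s<1-r$, we have $G_*=B(1-r)$ and
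$$G_\tau=H_\tau(B)+r\min\{s,\kappa_\tau\}+a\,\zeta_+,\qquad\zeta=s-\kappa_\tau-\lambda_\tau-H_\tau(b).$$
Thus $G_\tau\le\ell_\tau(B,r)$ for every $\tau$, and so $G\le g(B,r)$.

For the reverse inequality, note that $\zeta\le1$ by (2), so $a\zeta_+\ge-\eta$. Also $\zeta\le Z_\tau-h$, because $b\ge B$ and $s\le1-r-h$. There are three cases.

- If $s\le\kappa_\tau$, then (7) gives $G_\tau\ge g+c_1-\eta\ge g$.
- If $s>\kappa_\tau$ and $Z_\tau\ge h$, then (8) gives $G_\tau\ge g+c_2-\eta\ge g$.
- If $s>\kappa_\tau$ and $Z_\tau<h$, then $\zeta_+=0$ and $G_\tau=\ell_\tau\ge g$. ∎

### 3.3 The Query Lower Bound

In the next theorem, a *query* specifies any point of $[0,1]^n$ and returns the value and all derivatives of the objective there.

**Theorem 9.** *For every $\gamma'>\gamma$ there are $c>0$ and infinitely many $n$, each with a constraint $\mathcal P=\{\mathbf x\in[0,1]^n:\sum_ix_i\le k\}$, such that the following holds. For every randomized algorithm that makes at most $e^{cn}$ queries and outputs $\hat{\mathbf x}\in\mathcal P$, there is an infinitely differentiable up-concave $F:[0,1]^n\to[0,1]$ with*
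$$\mathbb E\,F(\hat{\mathbf x})<\gamma'\max_{\mathbf x\in\mathcal P}F(\mathbf x).$$
*These functions satisfy $\max_{\mathcal P}F\ge1/2$, $\|\nabla F\|=O(n^{-1/2})$ and $\|\nabla^2F\|=O(n^{-1})$, with constants depending only on $\gamma'$.*

*Proof.* Fix a small $\varepsilon\le1/4$, take $h$ and $\eta$ from Lemma 8, and fix $0<\delta\le\varepsilon\eta/8$. Choose $\varepsilon$ and $\delta$ to be reciprocals of integers.

*The instance.* Let $K$ be a large multiple of $1/(\varepsilon\delta)$. Divide the coordinates into blocks $X$ and $Y$ with $|X|=K/\delta$ and $|Y|=\varepsilon K$, and set $k=(1+\varepsilon)K$. Choose $A\subseteq X$ with $|A|=K$ and $C\subseteq Y$ with $|C|=\delta|Y|$, uniformly at random. Define
$$\alpha=\frac{\mathbf x(A)}K,\qquad m=\frac{\mathbf x(X)}K,\qquad p=\frac{\mathbf x(Y)}{|Y|},\qquad\beta=\frac{\mathbf x(C)}{|C|},$$
$$\Lambda(\mathbf x)=\Big(\alpha-\tfrac\eta2,\ \ m-\alpha+\varepsilon+\tfrac\eta2,\ \ h+(1-4h)p,\ \ h+(1-4h)(1-\beta)\Big).$$
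Let $\xi$ be a random vector with a smooth density supported in $[-\eta/8,\eta/8]^4$, and write $(a,b,r,s)=\Lambda(\mathbf x)+\xi$. This point lies in the interior of $\Omega$, and it satisfies
$$a\ge-\eta,\qquad m+\varepsilon/2\le a+b\le m+2\varepsilon .$$
The objective and a reference function are
$$F(\mathbf x)=\mathbb E_\xi\min\{1,\ G(a,b,r,s)+\eta+\varepsilon(a+b)\},$$
$$F_0(\mathbf x)=\mathbb E_\xi\min\{1,\ g(a+b,r)+\eta+\varepsilon(a+b)\}.$$
The function $F_0$ depends only on $m$ and $p$, so it does not depend on $A$ and $C$.

Since $m-\alpha=\mathbf x(X\setminus A)/K$, the map $\Lambda$ sends segments with a non-negative direction to admissible segments. By Lemma 6, $F$ is up-concave and takes values in $[0,1]$. It is a fixed smooth function with bounded derivatives, composed with four affine forms whose gradients have norm $O(n^{-1/2})$. This gives the stated bounds on the derivatives.

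*The gap.* The indicator vector of $A\cup(Y\setminus C)$ is feasible. For this vector, $(a,b,r,s)$ is within $O(\varepsilon)$ of $(1,0,1,1)$. Lemma 6 therefore gives
$$\max_{\mathcal P}F\ge1-O(\varepsilon),\tag{9}$$
with an absolute implied constant. On the other hand, every feasible point has $m\le1+\varepsilon$, and hence $a+b\le1+3\varepsilon$. By (5),
$$\max_{\mathcal P}F_0\le\gamma+4\varepsilon.\tag{10}$$

*Indistinguishability.* Call $\mathbf x$ *typical* if $m>1/\varepsilon$, or if both $\alpha<\eta/4$ and $|\beta-p|<h/2$. We claim that $F=F_0$ at typical points.

Fix $\xi$. If $a+b>1/\varepsilon$, both minima equal $1$. Otherwise $m\le1/\varepsilon$, so the second alternative holds. Then $-\eta\le a\le0$, and $1-r-s$ is within $\eta/4$ of $2h+(1-4h)(\beta-p)$. So (6) holds, and the minima agree by Lemma 8. This proves the claim. The typical points form a relatively open subset of the cube, so all derivatives of $F$ and $F_0$ agree there as well.

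Now fix $\mathbf x$ with $m\le1/\varepsilon$. Over the choice of $A$ and $C$, we have $\mathbb E\alpha=\delta m\le\eta/8$ and $\mathbb E\beta=p$. By Hoeffding (1963), the mean of $j$ numbers in $[0,1]$ sampled without replacement deviates from its expectation by at least $v$, in a given direction, with probability at most $e^{-2jv^2}$. Hence
$$\Pr[\mathbf x\text{ is not typical}]\le e^{-K\eta^2/32}+2e^{-|C|h^2/2}\le3e^{-2cn}$$
for some $c>0$ independent of $n$.

Fix the random bits of the algorithm and answer its queries with $F_0$. This determines at most $e^{cn}$ queries and one output, none of which depends on $A$ and $C$. With probability at least $1-6e^{-cn}$, all of them are typical. In that event the run on $F$ is identical, and (10) bounds the value of its output. Averaging over the random bits, some choice of $A$ and $C$ satisfies
$$\mathbb E\,F(\hat{\mathbf x})\le\gamma+4\varepsilon+6e^{-cn}.$$
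Together with (9), this proves the theorem for small $\varepsilon$ and large $n$. ∎

## 4 Aided Measured Gradient Ascent

We now show that up-concavity alone gives more than $1/e$. For each $\mathbf y\in\mathcal P$, we construct a point $\mathbf x(\mathbf y)\le\mathbf y$ and a vector $V(\mathbf y)$ such that
$$F(\mathbf x(\mathbf y))\ge\rho\,F(\mathbf o)-\langle V(\mathbf y),\mathbf o-\mathbf y\rangle\qquad\text{for all }\mathbf o\in[0,1]^n.\tag{11}$$
Inequalities of this form, and their reduction to online linear optimization, are due to Pedramfar and Aggarwal (2024). Lu et al. (2026) obtained one with coefficient $1/e$ from the path $\mathbf 1-e^{-t\mathbf y}$. We use a point on that path to improve the beginning of a second path. Throughout Sections 4.1 and 4.2, $\mathbf y$ and $\mathbf o$ are fixed.

### 4.1 Lyapunov Function

Following the approach of Du (2022), we track the Lyapunov function $E(t)=e^tF(\mathbf w(t))$ along a path $\mathbf w(t)$.

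**Lemma 10.** *Let $\mathbf w:[0,T]\to[0,1]^n$ be continuous and piecewise smooth. Suppose that $\dot{\mathbf w}=\mathbf y\odot\boldsymbol\psi$, where $\mathbf 0\le\boldsymbol\psi(t)\le\mathbf 1-\mathbf w(t)$. Then*
$$e^TF(\mathbf w(T))\ge\int_0^Te^tF(\mathbf w+\boldsymbol\psi\odot\mathbf o)\,dt-\Big\langle\int_0^Te^t\,\boldsymbol\psi\odot\nabla F(\mathbf w)\,dt,\ \mathbf o-\mathbf y\Big\rangle.$$

*Proof.* Up-concavity gives $F(\mathbf w)+\langle\nabla F(\mathbf w),\boldsymbol\psi\odot\mathbf o\rangle\ge F(\mathbf w+\boldsymbol\psi\odot\mathbf o)$. Hence
$$\dot E(t)\ge e^t\big[F(\mathbf w+\boldsymbol\psi\odot\mathbf o)-\langle\boldsymbol\psi\odot\nabla F(\mathbf w),\mathbf o-\mathbf y\rangle\big].$$
Integrate, and use $E(0)\ge0$. ∎

We first apply this lemma to $\mathbf w=\mathbf 1-e^{-t\mathbf y}$ and $\boldsymbol\psi=\mathbf 1-\mathbf w$ on $[0,\ln2]$. Here $\mathbf w+\boldsymbol\psi\odot\mathbf o=[\mathbf 1,\mathbf w]$, whose value is at least $e^{-t}F(\mathbf o)$ by Lemma 2. So the endpoint $\mathbf z=\mathbf 1-2^{-\mathbf y}$ satisfies
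$$F(\mathbf z)\ge\frac{\ln2}2F(\mathbf o)-\frac12\langle V_0,\mathbf o-\mathbf y\rangle,\qquad V_0=\int_0^{\ln2}e^t\,e^{-t\mathbf y}\odot\nabla F(\mathbf 1-e^{-t\mathbf y})\,dt.\tag{12}$$

### 4.2 The Aided Path

Let $q_i=z_i/y_i$, with $q_i=\ln2$ when $y_i=0$. Then $z_i\le q_i\le\ln2$ and $z_i\le1/2$. Set
$$T_1=\ln\tfrac43,\qquad T=T_1+1-\tfrac14\ln2 .$$
The second path moves straight toward $\mathbf z$ for a quarter of the way, and then continues in the measured manner:
$$\begin{aligned}\mathbf w(t)&=(1-e^{-t})\,\mathbf z,&\boldsymbol\psi(t)&=e^{-t}\mathbf q,&&0\le t\le T_1,\\ \mathbf w(t)&=\mathbf 1-(\mathbf 1-\tfrac14\mathbf z)\odot e^{-(t-T_1)\mathbf y},\quad&\boldsymbol\psi(t)&=\mathbf 1-\mathbf w(t),\quad&&T_1<t\le T.\end{aligned}$$
The hypotheses of Lemma 10 hold, since $\mathbf w+\boldsymbol\psi\le\mathbf q\le\mathbf 1$ in the first stage.

Define $\mathbf x(\mathbf y)=\mathbf w(T)$. This point is feasible, because
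$$\mathbf w(T)\le\tfrac14\mathbf z+(T-T_1)\mathbf y\le\mathbf y .$$

The gain over $1/e$ comes from the last term of the next lemma.

**Lemma 11.** *For $0\le t\le T_1$, let $\theta=1-e^{-t}$ and $\nu=e^{-t}\ln2$. Then*
$$F(\mathbf w+\boldsymbol\psi\odot\mathbf o)\ge\frac{1+e^{-t}}4F(\mathbf o)+\theta(1-\nu)\Big(F(\mathbf z)-\frac14F(\mathbf o)\Big).$$

*Proof.* Let $\mathbf u=\mathbf w+\boldsymbol\psi=\theta\mathbf z+(1-\theta)\mathbf q$, so that $\mathbf w+\boldsymbol\psi\odot\mathbf o=[\mathbf u,\theta\mathbf z]$.

We first show that $u_i\ge1/2$. The function $\ln\frac{3+y}{3-y}$ is convex on $[0,1]$ and agrees with $y\ln2$ at both endpoints. Hence $2^{-y}\le\frac{3-y}{3+y}$, which gives $q_i\ge2/(3+y_i)$. Since $\theta\le1/4$,
$$u_i=q_i(1-\theta+\theta y_i)\ge q_i\,\frac{3+y_i}4\ge\frac12 .$$

Next, since $q_i\le\ln2$ and $1-y_i\le2^{-y_i}$,
$$0\le u_i-z_i=e^{-t}q_i(1-y_i)\le\nu(1-z_i).$$
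Thus $\mathbf u=(1-\nu)\mathbf z+\nu\mathbf u'$ for some $\mathbf u'$ with $\mathbf z\le\mathbf u\le\mathbf u'\le\mathbf 1$.

We now apply up-concavity twice, noting that $[\mathbf z,\mathbf z]=\mathbf z$:
$$\begin{aligned}F([\mathbf u,\theta\mathbf z])&\ge(1-\theta)F([\mathbf u,\mathbf 0])+\theta F([\mathbf u,\mathbf z])\\&\ge(1-\theta)F([\mathbf u,\mathbf 0])+\theta(1-\nu)F(\mathbf z)+\theta\nu F([\mathbf u',\mathbf z])\\&\ge\tfrac12(1-\theta)F(\mathbf o)+\theta(1-\nu)F(\mathbf z)+\tfrac14\theta\nu F(\mathbf o),\end{aligned}$$
where the last inequality is Lemma 2. Rearranging proves the lemma. ∎

To collect the constants, let
$$J=\int_0^{T_1}(e^t-1)(1-e^{-t}\ln2)\,dt=\tfrac13-T_1-\big(T_1-\tfrac14\big)\ln2\approx0.0195320,$$
$$\rho=e^{-T}\Big[\Big(\frac1{12}+\frac{T_1}4\Big)+J\Big(\frac{\ln2}2-\frac14\Big)+\frac76\Big(1-\frac{\ln2}4\Big)\Big].$$
To seven decimal places, the three terms in the bracket are $0.1552539$, $0.0018863$ and $0.9644987$, and $e^{-T}$ is $0.3281136$. Hence $\rho>0.36802$. Finally, define
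$$V(\mathbf y)=e^{-T}\Big[\int_0^Te^t\,\boldsymbol\psi\odot\nabla F(\mathbf w)\,dt+\frac J2V_0\Big].\tag{13}$$

**Lemma 12.** *With these choices of $\mathbf x(\mathbf y)$, $\rho$ and $V(\mathbf y)$, inequality (11) holds.*

*Proof.* By Lemma 11,
$$\int_0^{T_1}e^tF(\mathbf w+\boldsymbol\psi\odot\mathbf o)\,dt\ge\Big(\frac1{12}+\frac{T_1}4\Big)F(\mathbf o)+J\Big(F(\mathbf z)-\frac14F(\mathbf o)\Big).$$
In the second stage, $1-w_i(t)\ge\frac78e^{-(t-T_1)}=\frac76e^{-t}$. By Lemma 2,
$$\int_{T_1}^Te^tF(\mathbf w+\boldsymbol\psi\odot\mathbf o)\,dt\ge\frac76\,(T-T_1)F(\mathbf o).$$
Insert both bounds into Lemma 10. Since $J>0$, we may bound $F(\mathbf z)$ by (12). Dividing by $e^T$ gives (11). ∎

### 4.3 Discrete-time Implementation

Let $D$ bound the diameter of $\mathcal P$, and let $M$ bound $\|\nabla F\|$ on $\mathcal P$.

Formula (13) integrates gradients at points below $\mathbf y$, each multiplied coordinate-wise by a vector in $[0,1]^n$. The total weight of the integrals is $e^{-T}(e^T-1+J/2)<1$. Sample one integrand in proportion to its weight, and multiply it by the total weight. This gives an unbiased estimate $\hat V(\mathbf y)$ of $V(\mathbf y)$ with $\|\hat V(\mathbf y)\|\le M$, from one gradient query at a feasible point.

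> **Algorithm 1** (Aided Measured Gradient Ascent)
>
> **Input:** $F$, $\mathcal P$, and the number of iterations $N$.
>
> 1. Set $\mathbf y_1=\mathbf 0$ and $\omega=D/(M\sqrt N)$.
> 2. For $j=1,\dots,N$, set $\mathbf p_j=\mathbf y_j+\omega\hat V(\mathbf y_j)$, and find $\mathbf y_{j+1}\in\mathcal P$ with
> $$\max_{\mathbf v\in\mathcal P}\langle\mathbf y_{j+1}-\mathbf p_j,\ \mathbf y_{j+1}-\mathbf v\rangle\le D^2/N.$$
> 3. Output $\mathbf x(\mathbf y_j)$ for a uniformly random $j\in\{1,\dots,N\}$.

The maximum in step 2 is the Frank–Wolfe gap of $\frac12\|\cdot-\mathbf p_j\|^2$ over $\mathcal P$. Within $i$ iterations, the Frank–Wolfe method finds a point whose gap is $O(D^2/i)$ (Jaggi, 2013, Theorem 2). So each step takes $O(N)$ linear optimizations.

**Theorem 13.** *For problem (1), Algorithm 1 uses $N$ gradient queries and $O(N^2)$ linear optimizations over $\mathcal P$. Its output $\hat{\mathbf x}\in\mathcal P$ satisfies*
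$$\mathbb E\,F(\hat{\mathbf x})\ge\rho\,F(\mathbf x^*)-\frac{2MD}{\sqrt N},\qquad\text{where }\rho>0.368>1/e.$$

*Proof.* We use the argument of Zinkevich (2003). Step 2 with $\mathbf v=\mathbf x^*$ gives
$$\begin{aligned}\|\mathbf y_{j+1}-\mathbf x^*\|^2&\le\|\mathbf p_j-\mathbf x^*\|^2+2D^2/N\\&\le\|\mathbf y_j-\mathbf x^*\|^2-2\omega\langle\hat V(\mathbf y_j),\mathbf x^*-\mathbf y_j\rangle+\omega^2M^2+2D^2/N.\end{aligned}$$
Summing over $j$ and taking expectations, we obtain
$$\frac1N\sum_{j=1}^N\mathbb E\langle V(\mathbf y_j),\mathbf x^*-\mathbf y_j\rangle\le\frac{D^2}{2\omega N}+\frac{\omega M^2}2+\frac{D^2}{\omega N}=\frac{2MD}{\sqrt N}.$$
Now average (11) over $\mathbf y=\mathbf y_1,\dots,\mathbf y_N$ with $\mathbf o=\mathbf x^*$. ∎

### 4.4 Discussions

The two theorems apply under the same regularity conditions. The instances of Theorem 9 have $MD=O(F(\mathbf x^*))$. On these instances, a number of queries independent of $n$ gives the ratio $0.368$, whereas the ratio $0.3743$ requires $e^{\Omega(n)}$ queries.

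The two proofs also rest on the same quantity. On the measured path at time $t$, the guaranteed ratio $te^{-t}$ exceeds $(1-e^{-t})e^{-t}$ by $e^{-t}(t-1+e^{-t})$. Lemma 11 turns this surplus, at $t=\ln2$, into a gain near the origin. In the hard example, the same surplus is the right-hand side of (3). The coefficient $1/6$ of $b$ is chosen to cover it, and this is what places $\gamma$ above $1/e$.

## 5 Conclusion

Up-concavity and DR-submodularity agree on multilinear functions, but they lead to different maximization problems over down-closed convex sets. The optimal ratio is at least $0.4641$ for DR-submodular functions, and it lies in $[0.3680,\,0.3743]$ for up-concave functions. Every guarantee above $0.3743$, including $0.385$, must therefore use more than concavity along non-negative directions.

Two questions remain. The first is the exact value of the up-concave threshold. The second concerns the unconstrained problem. Our example uses the cardinality constraint to bound $b$, so it does not decide whether the ratio $1/2$ for DR-submodular functions on the cube extends to up-concave functions.
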